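\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\Tt}{\tilde\Theta}
\newcommand{\Ex}{\mathbb E}

\title{A Sharp Threshold for the Communication Requirements of Approximately Stable Matching in Polarized Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a stable matching of $n$ men and $n$ women takes $\Omega(n^2)$ bits of communication in the worst case. Durvasula asked whether the structure of a market can tell us how much communication it needs. He proposed \emph{polarized} markets, where disutility is distance in a metric space, with the genus of that space as a measure of complexity.

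We answer this question for approximate stability, in markets where both sides are polarized and disutilities are polynomially bounded positive integers. A matching is $\alpha$-stable if no two agents can both divide their disutility by more than $\alpha$ by matching with each other. When a sufficiently small constant fraction of the agents may be exempted from this guarantee, there is a sharp threshold at $\alpha=2$. For every fixed $\alpha<2$, randomized protocols need $\Omega(n^2)$ bits. At $\alpha=2$, a deterministic polynomial-time protocol uses $\Ot(n^{3/2})$ bits and exempts at most $n^{7/8}$ agents, and the exponent $3/2$ is optimal. In contrast, checking a given matching takes $\Omega(n^2)$ bits for every $\alpha<3$.

We also determine the role of topology. For genus $g$, however many points the metric spaces have, the complexity is $\Tt(\min\{n+g,n^2\})$ for fixed $1<\alpha<2$, with or without exemptions. It is $\Tt(\min\{n+g,n^{3/2}\})$ for fixed $2\le\alpha<(1+\sqrt{17})/2$, with a small constant fraction exempted.
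\end{abstract}

\section{Introduction}\label{sec:intro}

The deferred acceptance algorithm of Gale and Shapley \cite{GS} finds a stable matching in any two-sided market once the participants have ranked one another. In a large market, reporting these rankings is a serious burden, and in the worst case it cannot be avoided. Ng and Hirschberg \cite{NH} proved a quadratic lower bound for queries to preference lists. Segal \cite{Segal} proved one for arbitrary deterministic and nondeterministic communication. Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{GNOR} extended it to randomized protocols, and to matchings that share most of their couples with a stable one.

There are two established ways around this bound. One is to assume a prior on preferences, under which Ashlagi, Braverman, Kanoria and Shi \cite{ABKS} clear the market with $\Ot(n^{3/2})$ bits. The other is to relax stability. Ostrovsky and Rosenbaum \cite{OR} find a matching with few blocking pairs in polylogarithmically many distributed rounds; see \cite{CCh} for recent progress. After a small fraction of agents is set aside, no two agents in the matching of \cite{OR} can both move up by a constant fraction of their lists. Such a guarantee says little to an agent who cares greatly about a few top candidates. Setting agents aside without relaxing the definition of a blocking pair was studied by Chou and Lu \cite{CL}, who proved a lower bound for non-interactive protocols.

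Durvasula \cite{Dur} proposed a different approach: give the agents cardinal utilities, and relate communication to the geometry behind them. He introduced \emph{polarized} preferences and showed that they are exactly those in which disutility is distance in some metric space. He then bounded, in terms of the size and genus of this space, the multiplicative error in utilities that deferred acceptance can withstand without changing its output. These bounds concern a learning process in which all utilities are refined at the same rate. They leave open how many bits the agents must exchange, whether polarization helps at all, and whether genus is the right parameter.

In this paper we answer these three questions for approximate stability. We call a matching \emph{$(\alpha,\eps)$-stable} if, after at most $\eps n$ agents are exempted, no man and woman can both divide their disutility by more than $\alpha$ by matching with each other. We call $\alpha$ the \emph{tolerance}. With $\eps=0$, these are the matchings that are stable for some $\alpha$-perturbation of the utilities in the sense of \cite{Dur}. Disutilities are integers between $1$ and $U$, and $\Ot$ and $\Tt$ hide factors polynomial in $\log(nU)$.

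\begin{theorem}\label{thm:main}
Fix $1<\alpha<(1+\sqrt{17})/2\approx2.56$. There are constants $\eps_0>0$ and $U_0$ such that, for $U\ge U_0$, the communication complexity of finding an $(\alpha,\eps)$-stable matching in markets polarized on both sides and of genus at most $g$ is
\begin{enumerate}
\item[(a)] $\Tt(\min\{n+g,\ n^2\})$, if $\alpha<2$ and $0\le\eps\le\eps_0$;
\item[(b)] $\Tt(\min\{n+g,\ n^{3/2}\})$, if $\alpha\ge2$ and $n^{-1/8}\le\eps\le\eps_0$.
\end{enumerate}
The upper bounds are deterministic, and each agent knows only his or her own utilities. The lower bounds hold for randomized protocols, even if each side of the market pools its information for free.
\end{theorem}

Every polarized market has genus at most $n^2$. So for polarized markets in general, with a small constant fraction exempted, the complexity drops from $n^2$ to $n^{3/2}$ exactly at $\alpha=2$. Table \ref{tab:prior} places this among earlier results.

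\begin{table}[h]
\centering\small
\begin{tabular}{|c||c|c|c|}
\hline
 & Preferences & Guarantee & Bits\\
\hline\hline
\cite{Segal,GNOR} & Arbitrary & Stable & $\Omega(n^2)$\\ \hline
\cite{ABKS} & Drawn from a suitable prior & Stable with high probability & $\Ot(n^{3/2})$\\ \hline
This paper & Polarized, worst case & $(\alpha,\eps)$-stable, $\alpha<2$ & $\Tt(n^2)$\\ \hline
This paper & Polarized, worst case & $(2,\eps)$-stable & $\Tt(n^{3/2})$\\ \hline
\end{tabular}
\caption{Communication bounds for stable matching. In the last two rows, $\alpha$ is fixed and $\eps>0$ is a sufficiently small constant.}\label{tab:prior}
\end{table}

One would expect the threshold to be $3$. Every table of disutilities with entries $1$ and $3$ is polarized, so below tolerance $3$ the agents can neither learn the utilities nor check a given matching with $o(n^2)$ bits. The lower bounds of \cite{Segal,GNOR} apply to checking as well as to finding. Between tolerances $2$ and $3$ the two tasks separate, because a protocol can steer toward a matching whose approximate stability has a short proof. This also means that the lower bound below $2$ needs a market that defeats every such attempt at steering.

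Multiplicative stability has been studied before, mainly for existence and welfare \cite{Arkin,ADN,ELW}, and the running time for succinctly described preferences is studied in \cite{KMPS}. We use several standard tools: landmarks for estimating distances \cite{ACIM,TZ}, ascending auctions \cite{DGS,DNO}, batched proposals to coarse preference classes \cite{OR}, the halving algorithm \cite{Lit}, and the information-theoretic analysis of disjointness \cite{BJKS}. The main new ingredients are a protocol for markets with one hidden bit per agent and candidate, and a ``ladder'' market for the lower bound.

Section \ref{sec:prelim} gives the model. Section \ref{sec:warm} shows what can be learned cheaply about a polarized market. Section \ref{sec:two} gives the protocol for tolerance $2$, and Section \ref{sec:genus} the protocol for genus $g$. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:end} interprets the results and lists what remains open.

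\section{Preliminaries}\label{sec:prelim}

\subsection{Polarized Markets}

There are $n$ men and $n$ women. Each agent $v$ has a \emph{cost} $c_v(u)\in\{1,\dots,U\}$ for each agent $u$ on the other side. Costs are the negatives of the utilities in \cite{Dur}. Ties are allowed.

\begin{definition}[Polarity \cite{Dur}]
One side of the market is \emph{polarized} if, for all $v,v'$ on that side and $u,u'$ on the other,
\begin{equation}\label{eq:polar}
c_v(u)\le c_v(u')+c_{v'}(u')+c_{v'}(u).
\end{equation}
We call a market polarized if both sides are.
\end{definition}

\begin{definition}[Genus]
A finite graph with positive edge lengths \emph{generates} the men's costs if all agents can be placed at vertices so that $c_m(w)$ is the distance from $m$ to $w$. The definition for women is the same. A market has \emph{genus at most $g$} if each side's costs are generated by a graph of orientable genus at most $g$.
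\end{definition}

A side has a generating graph if and only if it is polarized, and then the graph can be taken to be $K_{n,n}$ \cite{Dur}. The genus of a graph is at most its number of edges. The two sides' graphs need not be related, may have any number of vertices, and are not known to the agents.

\subsection{Approximate Stability}

\begin{definition}
Let $\mu$ be a perfect matching. A pair $(m,w)$ is \emph{$\alpha$-blocking} if
\[\alpha\,c_m(w)<c_m(\mu(m))\qquad\text{and}\qquad \alpha\,c_w(m)<c_w(\mu(w)).\]
The matching is \emph{$(\alpha,\eps)$-stable} if some set of at most $\eps n$ agents meets every $\alpha$-blocking pair. It is \emph{$\alpha$-stable} if it has no such pair. A \emph{blocking pair} is a pair in which both agents strictly prefer each other to their partners.
\end{definition}

\begin{proposition}\label{prop:pert}
If $c\le\kappa\le\alpha c$ entrywise, then every $\alpha$-blocking pair under $c$ is a blocking pair under $\kappa$.
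\end{proposition}
\begin{proof}
If $\alpha c_v(u)<c_v(u')$, then $\kappa_v(u)\le\alpha c_v(u)<c_v(u')\le\kappa_v(u')$.
\end{proof}

Conversely, an $\alpha$-stable matching is stable once all costs of non-partners are multiplied by $\alpha$.

\subsection{Modeling Communication}

Each agent knows only his or her own costs. Agents write bits on a public board, and the board determines the next speaker and the final output. Equivalently, a clearinghouse adaptively asks individual agents arbitrary yes/no questions. We count bits in the worst case. A randomized protocol may use public coins and must succeed with probability at least $2/3$ on every market in the class considered. For lower bounds we use the more permissive model of \cite{GNOR}, where one player knows all the men's costs and another knows all the women's. The output is still determined by the board.

\section{Warming Up: Learning Utilities in Polarized Markets}\label{sec:warm}

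We begin by adapting the landmark technique of \cite{ACIM,TZ}. The important feature of the next lemma is that its error is additive.

\begin{lemma}\label{lem:land}
In a polarized market, $\Ot(n^{3/2})$ bits suffice to make the following public for each agent $v$:
\begin{enumerate}
\item[(i)] an integer $r_v\in[1,U]$;
\item[(ii)] the candidates $u$ with $c_v(u)<r_v$, together with their costs;
\item[(iii)] integer estimates $\hat c_v$ with $c_v\le\hat c_v\le c_v+2r_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the men. Each man $m$ lists his $\lceil\sqrt n\rceil$ cheapest women with their costs, and $r_m$ is the largest listed cost. This gives (i) and (ii). Greedy selection yields a set $S$ of $O(\sqrt n\log n)$ women meeting every list. Assign each man $m$ to a woman $s(m)\in S$ on his list. For each $s$ in use, put
\[\Delta(s,w)=\min_{m':\,s(m')=s}\bigl(c_{m'}(s)+c_{m'}(w)\bigr),\qquad \hat c_m(w)=c_m(s(m))+\Delta(s(m),w).\]
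By \eqref{eq:polar}, $\hat c_m(w)\ge c_m(w)$. Taking $m'=m$ gives $\hat c_m(w)\le c_m(w)+2r_m$.

We find all the numbers $\Delta(s,w)\le2U$ by simultaneous binary search. In one sweep the men speak in turn. Man $m$ names each $w$ for which $c_m(s(m))+c_m(w)$ is in the lower half of the current interval for $\Delta(s(m),w)$, unless a man with the same landmark has already named her in this sweep. A sweep halves every interval and uses at most $|S|n$ names and $n$ end markers. There are $O(\log 2U)$ sweeps.
\end{proof}

\begin{corollary}\label{cor:three}
In a polarized market, a $3$-stable matching can be found with $\Ot(n^{3/2})$ bits.
\end{corollary}
\begin{proof}
Use the exact cost below $r_v$ and $\hat c_v$ elsewhere. These public costs lie between $c$ and $3c$. Run deferred acceptance on them and apply Proposition \ref{prop:pert}.
\end{proof}

Learning alone cannot improve on the factor $3$, since every table with entries in $\{1,3\}$ is polarized. The reduction of \cite{GNOR} shows that checking cannot either.

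\begin{proposition}\label{prop:check}
Fix $1\le\alpha<3$, a matching $\mu$, and a set $X$ of at most $n/2$ agents. Deciding whether $X$ meets every $\alpha$-blocking pair of $\mu$ in a polarized market takes $\Omega(n^2)$ bits, even with randomization.
\end{proposition}
\begin{proof}
There are $\Omega(n^2)$ pairs that avoid $X$ and are not in $\mu$. Give the men cost $1$ on a subset $A$ of these pairs, and the women cost $1$ on a subset $B$. Let all other costs be $3$. The $\alpha$-blocking pairs are those in $A\cap B$, so the lower bound for set disjointness \cite{KS} applies.
\end{proof}

\section{Upper Bounds at Tolerance Two}\label{sec:two}

\begin{theorem}\label{thm:two}
For $0<\eps\le1$, a deterministic protocol finds a $(2,\eps)$-stable matching in every polarized market with $\Ot(n^{3/2}+n/\eps^4)$ bits. It also outputs the exempted agents, and runs in time polynomial in $n$, $\log U$ and $1/\eps$.
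\end{theorem}

The proof has two parts. We first round the costs by a factor of at most $2$, so that only one bit of each cost remains unknown. We then clear the rounded market while leaving almost all of these bits unknown.

\subsection{Rounding to One Hidden Bit}

\begin{definition}[One-Bit Market]
In a \emph{one-bit market with $L$ classes}, each agent $v$ sorts the other side into indifference classes $1,\dots,L$, from best to worst. Classes may be empty. All of them are public, except for two consecutive classes in publicly known positions, called \emph{good} and \emph{fair}. Of these two, good is the better, and only their union $D_v$ is public.
\end{definition}

\begin{lemma}\label{lem:round}
After the protocol of Lemma \ref{lem:land}, there are costs $\kappa$ with $c\le\kappa\le2c$ that define a one-bit market with $O(\log 2U)$ classes.
\end{lemma}
\begin{proof}
Write $c,\hat c,r$ for $c_v(u),\hat c_v(u),r_v$, and set
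\[
\kappa_v(u)=\begin{cases}
\min\{r,\,2^{\lceil\log_2c\rceil}\} & \text{if } c<r,\\
2r & \text{if } r\le c\le2r,\\
4r & \text{if } c>2r \text{ and } \hat c\le4r,\\
4r+2^{\lceil\log_2(\hat c-4r)\rceil} & \text{if } \hat c>4r.
\end{cases}
\]
The cases are disjoint, because $\hat c>4r$ implies $c>2r$. In the first three, $c\le\kappa\le2c$ is immediate. In the last, $c\le\hat c\le\kappa\le2(\hat c-2r)\le2c$. The first and last cases are public, and give $O(\log 2U)$ values, all outside $[2r,4r]$. The middle cases are the good and fair classes.
\end{proof}

Theorem \ref{thm:two} follows from Lemmas \ref{lem:land} and \ref{lem:round}, Proposition \ref{prop:pert}, and the next result.

\begin{theorem}\label{thm:bit}
In a one-bit market with $L$ classes, a deterministic polynomial-time protocol finds a perfect matching and a set of at most $\eps n$ agents that meets all its blocking pairs. It sends $O(L^2\eps^{-4}n\log n)$ messages of $O(\log(nL))$ bits each.
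\end{theorem}

The difficulty is a man and a woman who both have fair partners. They block if each finds the other good, and searching for such a pair is a disjointness problem. We avoid the search by giving good partners to one whole side of a suitable group. The men try first. If they compete for too few women, those women try to choose good partners among them. If that also fails, the failure identifies a large set of pairs that cannot block, and we continue in a smaller group.

\subsection{The Protocol}

Set
\[\delta=\eps/4,\qquad\theta=\eps^2/(48L),\qquad K=\lceil4\theta^{-1}\ln(2n)\rceil.\]
Then $K\ge2/\delta$ and $(1+\theta)^{K-1}>n$.

\paragraph{State.} The board records a partial matching $\mu$, a set $X$ of removed women, and a \emph{level} in $\{1,\dots,L+1\}$ for each agent. Initially $\mu$ and $X$ are empty, men have level $1$, and women have level $L+1$. Men's levels only worsen and women's levels only improve. Removed women are unmatched and take no further part. We say that $w$ \emph{wants} $m$ if she puts him in a class strictly better than her level. We maintain two invariants.
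\begin{enumerate}
\item[(I1)] Every matched agent's partner is in a class at least as good as that agent's level. Every woman outside $X$ with level at most $L$ is matched.
\item[(I2)] If $m$ puts $w\notin X$ in a class strictly better than his level, then $w$ does not want $m$.
\end{enumerate}
A man is \emph{active} if he is unmatched and his level is at most $L$. He is \emph{hopeful} if his level is his good class. A woman outside $X$ is \emph{wavering} if her level is her fair class.

A pair $(m,w)$ with $w\notin X$ is \emph{doubtful} if $w$ is wavering and $m\in D_w$. For every other pair it is public whether $w$ wants $m$, and we call the pair \emph{sure} if she does. As women's levels improve, no pair becomes sure, and only sure pairs become doubtful.

\paragraph{Auctions.} An auction has buyers, items, a starting matching, and a public set of allowed pairs. All prices start at $0$. While some buyer is unmatched and has not quit, the first such buyer considers the items that are allowed and good for him or her. If none has price below $K$, the buyer quits. Otherwise the buyer takes a cheapest one and raises its price by $1$, and its previous holder becomes unmatched. At the end, the following holds.
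\begin{enumerate}
\item[(A)] An item of positive price is held by its last bidder. For $1\le j\le K$, if a buyer has quit or holds an item of price greater than $j$, then all of that buyer's allowed good items have price at least $j$.
\end{enumerate}
Indeed, the item was cheapest when it was taken, and prices never fall.

\paragraph{Rounds.} While more than $\eps n/4$ men are active, we run a round with the following steps.

\medskip\noindent\emph{Step 1: Proposals.}
Each active man who is not hopeful proposes to all women in classes at least as good as his level. This set is public, so the proposals cost nothing. The women speak in turn. Each chooses a best proposer whom she wants and who has not yet been chosen, if there is one. She releases her partner and sets her level to the class of the chosen man. At the end, each proposer who was not chosen worsens his level by one.

\medskip\noindent\emph{Step 2: The opening auction.}
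Run an auction starting from $\mu$, with the hopeful men as buyers and the women as items. The allowed pairs are the currently doubtful ones. There is one extra rule. If the buyer whose turn it is forms a sure pair with a woman he finds good, he takes her instead of bidding or quitting. She releases her partner and sets her level to his class. Released men who are not hopeful wait for the next round.

Let $W_0$ be the set of women who are wavering after this auction, and set $i=0$.

\medskip\noindent\emph{Step 3: Narrowing.} Repeat the following.
\begin{enumerate}
\item[(a)] Using the prices from the latest men's auction, choose $j\in\{1,\dots,K\}$ such that the set $J_i$ of women in $W_i$ with price $j$ satisfies
\[|J_i|\le\theta\,|\{w\in W_i:\text{$w$ has price less than $j$}\}|.\]
Let $W_{i+1}$ be the women of $W_i$ with price greater than $j$. Let $M_{i+1}$ consist of their partners and the men who quit that auction. Increase $i$ by one.
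\item[(b)] Run a \emph{trial auction}, which does not alter $\mu$. It starts from the empty matching, the buyers are $W_i$, and the items are $M_i$. A pair $(m,w)$ is allowed if $w\in D_m$. If at most $\delta|W_i|$ women quit, go to Step 4.
\item[(c)] Otherwise choose $j\in\{1,\dots,K\}$ such that at most $|W_i|/K$ men have trial price $j$. Let $Z$ be the men of trial price at least $j$. Let $Y$ be the women who quit or hold a man of trial price greater than $j$.
\item[(d)] Run a fresh auction starting from $\mu$, with buyers $M_i$ and items $W_i$, and update $\mu$. The allowed pairs are the doubtful pairs outside $(M_i\setminus Z)\times Y$.
\end{enumerate}

\noindent\emph{Step 4: The women choose.}
Unmatch all of $M_i$ and $W_i$. Remove the women who quit the last trial auction, and the women of $J_0\cup\dots\cup J_{i-1}$, releasing their partners. Match the remaining women of $W_i$ as in the trial auction and set their levels to good. Set the level of every man in $M_i$ to fair.

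\medskip
When at most $\eps n/4$ men are active, extend $\mu$ arbitrarily to a perfect matching. The exempted agents are $X$ and these active men.

\subsection{Analysis}

Property (A) holds in the opening auction for the women of $W_0$, despite the extra rule. A man who bids or quits has no sure pair with a good woman, so from then on his set of allowed good items can only shrink. Also, a wavering woman who is taken under the extra rule stops wavering.

\begin{lemma}\label{lem:shrink}
The choices in Step 3 exist, and $|W_{i+1}|\le(1-\delta/2)|W_i|$ for $i\ge1$. Each auction in (d) leaves all of $W_i$ matched into $M_i$, and the same number of men quit it as quit the opening auction.
\end{lemma}
\begin{proof}
Suppose that no $j$ works in (a). Then some woman has price $1$, and the number of women with price at most $j$ grows by a factor of at least $1+\theta$ with each $j$. This gives $|W_i|\ge(1+\theta)^{K-1}>n$, which is impossible. The choice in (c) exists because at most $|W_i|$ men have positive trial price.

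In (c), $|Y|-|Z|$ is the number of women who quit minus the number of men with price $j$. Hence
\[|Y|-|Z|\ge\delta|W_i|-|W_i|/K\ge\delta|W_i|/2.\]
In (d), only men of $Z$ can bid for women of $Y$. So at least $\delta|W_i|/2$ women end with price $0$, and they are not in $W_{i+1}$. Finally, $W_i$ starts matched into $M_i$, and an auction never leaves a held item unmatched. The number of unmatched buyers is therefore unchanged.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $i\ge1$ and $m\in M_i$. If $m$ finds $w\notin X$ good and $w$ wants $m$ during Step 3, then $(m,w)$ is doubtful and $w\in W_i\cup J_0\cup\dots\cup J_{i-1}$.
\end{lemma}
\begin{proof}
Levels do not change during Step 3. Every man in $M_1$ has bid or quit in the opening auction, so he has no sure pair with a good woman. Thus $(m,w)$ is doubtful and $w\in W_0$. Property (A) gives $w\in W_1\cup J_0$.

Now let $m\in M_{i+1}\subseteq M_i$. By induction we may assume $w\in W_i$. Since she is wavering, $m\in D_w$, and she wants $m$, she finds him good. Also $w\in D_m$, so the pair was allowed in the trial auction. If $w\in Y$, then (A) for the trial auction gives $m\in Z$. Hence the pair is allowed in (d), and (A) for that auction gives $w\in W_{i+1}\cup J_i$.
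\end{proof}

\begin{lemma}\label{lem:inv}
Every round preserves (I1) and (I2).
\end{lemma}
\begin{proof}
In Step 1, a man who is not chosen was available to every woman he proposed to. None of them wants him after her turn, so his level may worsen. The new couples clearly satisfy (I1).

In Steps 2 and 3, men keep their levels and take only good women. A woman receives either a man whose class becomes her level, or a man in $D_w$ while her level is fair.

In Step 4, each remaining woman of $W_i$ receives a good man $m$ with $w\in D_m$, so (I1) holds. For (I2), let $m\in M_i$ find $w$ good, and suppose that she wanted him before the step. By Lemma \ref{lem:closed}, $m\in D_w$, and she is now either removed or at level good. In the latter case she no longer wants him.
\end{proof}

\begin{lemma}\label{lem:rounds}
There are at most $12L/\eps$ rounds.
\end{lemma}
\begin{proof}
Count three kinds of events: a man's level worsens; a woman's level improves; a bid transfers a wavering woman from a man who is not hopeful to a hopeful man. Each of the first two occurs at most $nL$ times.

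The third occurs at most once per woman. While she stays wavering, her partner changes only through bids by hopeful men. A matched hopeful man changes level only in Step 4, and his partner then stops wavering. So there are at most $3nL$ events.

Each proposer in Step 1 causes an event. The other men who were active at the start of the round enter Step 2 as unmatched buyers. There, the number of unmatched buyers falls only when a buyer takes a woman who is unmatched or held by a man who is not hopeful. Each such move is an event. If $f$ buyers remain and quit, then the last $M_i$ has at least $f$ men by Lemma \ref{lem:shrink}, and all of them change level in Step 4. Every round thus has more than $\eps n/4$ events.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bit}]
Suppose that neither $m$ nor $w$ is exempted, and that $m$ strictly prefers $w$ to his final partner. Before the extension he was either matched or at level $L+1$. By (I1), $w$ is in a class strictly better than his level. By (I2) she does not want him, and by (I1) she has a partner at least as good as $m$. So the pair does not block.

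In one round, $\sum_i|J_i|\le\theta\sum_i|W_i\setminus W_{i+1}|\le\theta n$. Over all rounds this removes at most $\eps n/4$ women. The final sets $W_i$ of different rounds are disjoint, because their members never waver again. So at most $\delta n=\eps n/4$ women are removed for quitting. Together with the active men, at most $\eps n$ agents are exempted.

In one round, Steps 1 and 2 use $O(Kn)$ messages, apart from the extra rule, which is used at most $nL$ times overall. Iteration $i$ of Step 3 uses $O(K|W_i|+n)$ messages. By Lemma \ref{lem:shrink}, there are $O(\delta^{-1}\log n)$ iterations and $\sum_{i\ge1}|W_i|\le2n/\delta$. A round therefore uses $O(Kn/\delta)$ messages, and Lemma \ref{lem:rounds} gives the stated bound.
\end{proof}

\section{Upper Bounds in Terms of Genus}\label{sec:genus}

\begin{theorem}\label{thm:genus}
For fixed $\alpha>1$, a deterministic protocol finds an $\alpha$-stable matching in every market of genus at most $g$ with $\Ot(n+g)$ bits.
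\end{theorem}

We show that the costs have a short approximate description, and that the agents can learn them at nearly that price although nobody knows the description. The second part is the halving algorithm \cite{Lit}.

\begin{lemma}\label{lem:halve}
Let $\mathcal H$ be a public finite family of $n\times n$ tables. Suppose that one side's costs satisfy $c\le h^*\le\alpha c$ for some $h^*\in\mathcal H$. Then $O(n+\log|\mathcal H|\log n)$ bits suffice to publish a table $\kappa$ with $c\le\kappa\le\alpha c$.
\end{lemma}
\begin{proof}
Keep a set of surviving tables, initially $\mathcal H$, and predict each entry by its median over the survivors. Process the agents in turn. While some prediction in the current agent's row is outside $[c,\alpha c]$, the agent names it and says whether it is too low or too high. If it is too low, discard all tables whose entry is at most the prediction, and symmetrically if it is too high. This discards at least half of the survivors, and never $h^*$. When the agent has no complaint, record the predicted row in $\kappa$ and move on.
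\end{proof}

The distance oracles of Kawarabayashi, Klein and Sommer \cite{KKS} cut a surface along $O(g)$ shortest paths. Storing connections from each agent to each path gives a description of size $\Ot(ng)$. Random planar embeddings \cite{Sid}, which are used in \cite{Dur}, lose a factor $O(\log g)$ in the distances. We need size $\Ot(n+g)$ with distortion close to $1$; for related near-linear sparsifiers of planar and minor-free graphs, see \cite{CCo}. We use four known facts, for connected graphs on $\nu$ vertices with positive integer lengths at most $B$.

\begin{enumerate}
\item[(T1)] The vertices of a planar graph have labels of $\eta^{-1}\mathrm{polylog}(\nu B)$ bits, such that any two labels determine an estimate between the distance and $1+\eta$ times the distance \cite{Thorup}.
\item[(T2)] Every graph has a random spanning tree $T$ such that $\Ex\,d_T(u,v)\le\sigma\cdot\mathrm{length}(uv)$ for each edge $uv$, where $\sigma=\mathrm{polylog}\,\nu$ \cite{EEST}.
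\item[(T3)] Let a graph be cellularly embedded in the orientable surface of genus $g'\ge1$, and let $T$ be any spanning tree. There are $2g'$ edges outside $T$ with the following property. If $Q_0$ is the smallest subtree of $T$ containing their endpoints, and $Q$ is $Q_0$ together with these edges, then cutting the surface along $Q$ leaves a disc \cite{Epp}.
\item[(T4)] A graph of genus at most $g$ has at most $g$ vertex-disjoint nonplanar subgraphs, because genus is additive over components \cite{BHKY}.
\end{enumerate}

\begin{lemma}\label{lem:sketch}
Fix $\alpha>1$. Any cost table $c$ generated by a graph of genus at most $g$ has a description of $\Ot(n+g)$ bits from which one can recover a table $h$ with $c\le h\le\alpha c$.
\end{lemma}
\begin{proof}
Choose $0<\eta<1$ with $(1+\eta)^3\le\alpha$. Keep only one shortest path for each man and woman, breaking ties consistently so that any two paths meet in a subpath or not at all. Suppress the vertices of degree two that hold no agent. As in \cite{KNZ}, this leaves a connected graph $\Gamma$ of genus at most $g$ with $\nu=O(n^4)$ vertices.

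Round all lengths up to multiples of $\eta/\nu$. Costs are at least $1$, so they grow by a factor of at most $1+\eta$. Rescale so that lengths are integers at most $B=\lceil U\nu/\eta\rceil$. If $\Gamma$ is planar, the agents' labels from (T1) suffice. Otherwise fix an embedding of minimum genus, which is cellular.

\emph{Planar pieces.} Draw $T$ from (T2), and take $Q_0$ and $Q$ from (T3). Cutting along $Q$ gives a planar graph $\Gamma'$, in which each vertex of $Q$ has as many copies as its degree in $Q$.

Root $T$, let $I=\lceil\log_2(\nu B)\rceil$, and draw $s$ uniformly from $\{0,\dots,2^I-1\}$. For $0\le i<I$, delete the edges of $T$ whose endpoints have different values of $\lfloor(\mathrm{depth}+s)/2^i\rfloor$, where depth is distance from the root in $T$. Call the components \emph{level-$i$ clusters}. Level $I$ has one cluster, containing everything.

The clusters are nested, and those of level $0$ are single vertices. A level-$i$ cluster is a subtree of diameter at most $2^{i+1}$. Given $T$, two vertices are separated at level $i$ with probability at most $d_T(u,v)/2^i$. A \emph{cell} is a cluster that induces a planar subgraph of $\Gamma$ while its parent does not. The cells partition the vertices.

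\emph{Portals.} Put $\rho=\eta/(16I\sigma)$. The agents' vertices, the endpoints of the $2g'$ extra edges, and the vertices of $Q$ whose degree in $Q$ is not two are \emph{portals}. We add more for each nonplanar cluster $C$, say of level $i+1$. The subtree $Q_0\cap C$ splits into paths at its vertices of degree other than two. Cut each path into $O(1/\rho)$ stretches, each either a single edge or of length at most $\rho2^i$. All endpoints of stretches are portals, as is $Q_0\cap C$ if it is a single vertex.

The subtree $Q_0\cap C$ has at most $2+\sum_{v\in Q_0\cap C}\max\{\deg_{Q_0}(v)-2,0\}$ leaves. The tree $Q_0$ has at most $4g$ leaves, and by (T4) each level has at most $g$ nonplanar clusters. So each level contributes $O(g)$ paths. In total there are $O(n+gI/\rho)=\Ot(n+g)$ portals, with $\Ot(n+g)$ copies in $\Gamma'$.

\emph{The description.} For each portal, record the agents located there, the name of its cell, its (T1) label in the subgraph induced by that cell, and the (T1) labels of its copies in $\Gamma'$. To decode, join two portals by an edge for each estimate that these labels provide, and compute shortest paths. No estimate is smaller than the distance in $\Gamma$.

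\emph{Accuracy.} Let $P$ be a shortest path between a man and a woman, of length $|P|$. If $P$ lies in one cell, the labels in that cell suffice. Otherwise split $P$ into \emph{runs}, the maximal subpaths within one cell. Consider a run that meets $Q$, in a cell of level $i$, and let $x$ and $y$ be its first and last vertices on $Q$.

From a non-portal vertex of $Q$ in this cell, following $Q$ in either direction reaches a portal within distance $\rho2^i$. The part of $Q_0$ in the cell is connected. If it contains a portal, walk within it from $x$ and from $y$ until first meeting portals $x'$ and $y'$. If it contains none, it is a path, and walking in one direction leads from both $x$ and $y$ to the same first portal $x'=y'$. In the first case the cell labels give an edge $x'y'$ of length at most $(1+\eta)(|P[x,y]|+2\rho2^i)$. In the second case no edge is needed.

The parts of $P$ outside these subpaths $P[x,y]$ have no interior vertex on $Q$, so they lift to $\Gamma'$. Each lift extends along the chosen walks to copies of the portals. This is because a non-portal vertex of $Q$ has degree two in $Q$, and each of its copies is incident to copies of both its $Q$-edges. The decoded distance is therefore at most $(1+\eta)(|P|+A)$, where $A$ is the sum of $4\rho2^i$ over all runs, with $i$ the level of the run's cell.

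Each run in a level-$i$ cell is adjacent to an edge of $P$ whose endpoints are separated at level $i$. Each edge is adjacent to at most two runs. Hence
\[\Ex A\le8\rho\sum_{uv\in P}\sum_{i<I}2^i\,\frac{\Ex\,d_T(u,v)}{2^i}\le8\rho I\sigma|P|=\frac{\eta|P|}{2}.\]
With probability at least $1/2$, the decoded distance is at most $(1+\eta)^2|P|$. Take $\lceil2\log_2n\rceil+1$ independent descriptions and use the smallest estimate. For some outcome this is accurate for all $n^2$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:genus}]
Let $\mathcal H$ be the family of tables decoded from the descriptions in Lemma \ref{lem:sketch}. Apply Lemma \ref{lem:halve} to each side, run deferred acceptance on the published tables, and use Proposition \ref{prop:pert}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\in\{1,2\}$, and fix $\alpha>1$ with $\alpha(\alpha-1)<2k$. There is $\eps_0>0$ such that every randomized protocol finding an $(\alpha,\eps_0)$-stable matching in markets of genus at most $g$ uses $\Omega(\min\{n+g,\ n^{1+1/k}\})$ bits. This holds with costs bounded by a constant depending on $\alpha$, and even if the protocol need not name the exempted agents.
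\end{theorem}

The condition reads $\alpha<2$ for $k=1$, and $\alpha<(1+\sqrt{17})/2$ for $k=2$. Together with Theorems \ref{thm:two} and \ref{thm:genus} and the trivial $\Ot(n^2)$ protocol, this proves Theorem \ref{thm:main}.

We first build a market in which every approximately stable matching leaves many pairs that would block if they liked each other. We then show that ruling out all these pairs is expensive. The market has a pool of women and a ladder of groups of men. If the men on one rung are made happy, their partners are disappointed enough to be tempted by the next rung. So the men on that rung must be made happy too. At the top of the ladder, the disappointed women would rather take an outside option.

\subsection{The Ladder Market}

Note that $\alpha<3$. Choose a rational $\beta>\alpha$ with $\beta(\beta-1)<2k$, and define
\begin{equation}\label{eq:ladder}
\ell_1=1,\qquad \ell_{j+1}=(\ell_j+2k)/\beta .
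\end{equation}
This sequence increases to $2k/(\beta-1)>\alpha$. Let $R\ge1$ be least with $\ell_{R+1}>\alpha$.

Let $d$ be an integer with $1\le d\le(n/12R^2)^{1/k}$. We use a bipartite graph $H$ between a \emph{pool} of $2Rq$ women and $R$ \emph{rungs} of $q$ men each, where $n/6R\le q\le n/3R$. Each pool woman has $d$ neighbors on each rung, and each rung man has $2Rd$ neighbors. Moreover, $H$ has no cycle of length at most $2k$.

For $k=1$, take $q=\lfloor n/3R\rfloor$ and any graph with these degrees. For $k=2$, take a prime $\pi\in[n/6Rd,\,n/3Rd]$ and put $q=d\pi$. Then $\pi\ge2Rd$. The women are the points of $\mathbb F_\pi^2$ whose first coordinate is in a fixed set of size $2Rd$. The men on a rung are the lines whose slope is in a set of size $d$, with disjoint sets of slopes for different rungs. Adjacency is incidence, and there is no $4$-cycle because two lines share at most one point.

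The edge set $E$ of $H$ has size $2R^2qd$. Each pool woman $w$ also has her own \emph{admirer} $z_w$. This uses $3Rq\le n$ men, and we add dummy agents to reach $n$ on each side.

The men's side holds $a\in\{0,1\}^E$ and the women's side holds $b\in\{0,1\}^E$. They determine two generating graphs.
\begin{itemize}
\item The men's graph has each edge $e$ with $a_e=1$, and each edge $z_ww$, all of length $1$.
\item The women's graph has each edge $e$ with $b_e=1$, of length $\ell_j$ if its man is on rung $j$. It also has each edge $z_ww$, of length $\ell_{R+1}$.
\end{itemize}
In each graph, one extra vertex is joined to all agents by edges of length $\ell_{R+1}+2k$. Clearing denominators makes all costs integers bounded by a constant; we keep the unscaled values. Each graph has at most $|E|+3n\le4Rnd$ edges, so the market has genus at most $4Rnd$.

The costs have three properties.
\begin{enumerate}
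\item[(F1)] A man has cost $1$ for his neighbors in the men's graph, and at least $3$ for every other woman.
\item[(F2)] Let $e=(m,w)\in E$ with $m$ on rung $j$. If $b_e=1$, then $c_w(m)\le\ell_j$. If $b_e=0$, then $c_w(m)\ge\ell_j+2k>\alpha\ell_{j+1}$.
\item[(F3)] A pool woman $w$ has cost $\ell_{R+1}$ for $z_w$, and at least $\ell_{R+1}>\alpha$ for every man outside the rungs.
\end{enumerate}
For the second part of (F2), a path that avoids the extra vertex lies in $H$ and closes a cycle with $e$. It has at least $2k+1$ edges, of which the last has length $\ell_j$ and the others have length at least $1$. The remaining claims are immediate.

Call $e\in E$ \emph{mutual} if $a_e=b_e=1$. Given a matching $\mu$, call an edge $(m,w)\in E$ with $m$ on rung $j$ \emph{exposed} if
\[c_m(\mu(m))>\alpha\qquad\text{and}\qquad c_w(\mu(w))>\alpha\ell_j.\]
An exposed mutual edge is $\alpha$-blocking.

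\begin{lemma}\label{lem:ladder}
Let $\gamma=1/(21R(2R)^R)$. If at most $\gamma n$ edges are mutual, then every $(\alpha,\gamma)$-stable matching has at least $\gamma|E|$ exposed edges.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the numbers of exposed and mutual edges. For $1\le j\le R+1$, let $S_j$ be the pool women whose partner costs more than $\alpha\ell_j$. At most $Rq$ pool women are matched to rung men, so $|S_1|\ge Rq$ by (F3).

Let $V_j$ be the men on rung $j$ whose partner costs at most $\alpha$. There are $d|S_j|$ edges between $S_j$ and rung $j$, and those that avoid $V_j$ are exposed. Thus $d|S_j|\le x+2Rd|V_j|$. By (F1), each man in $V_j$ is matched along an edge with $a_e=1$. Unless this edge is mutual, his partner is in $S_{j+1}$ by (F2). So $|V_j|\le|S_{j+1}|+y$, and
\[|S_j|\le x/d+2Ry+2R|S_{j+1}|.\]

Each $w\in S_{R+1}$ forms an $\alpha$-blocking pair with $z_w$, by (F1) and (F3). These pairs are disjoint, so $|S_{R+1}|\le\gamma n$. If $x<\gamma|E|$, then iterating the inequality and using $n\le6Rq$ gives
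\[Rq\le(2R)^R\,(x/d+2Ry+\gamma n)\le20R^2(2R)^R\gamma q<Rq,\]
a contradiction.
\end{proof}

\subsection{Avoiding Mutual Edges Requires Communication}

For $0<p\le1/2$, draw the inputs independently for each edge as follows. With probability $p$, the edge is mutual. Otherwise one of its two bits, chosen uniformly, is set to $0$, and the other is uniformly random. The next lemma says that a short protocol cannot name a large set that avoids the mutual edges. It follows by the method of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS}, and we prove it in Appendix \ref{app:info}.

\begin{lemma}\label{lem:info}
If a public-coin protocol uses at most $C$ bits and outputs a set $F\subseteq E$, then
\[\Ex\,|\{e\in F:\ e\text{ is mutual}\}|\ \ge\ p\left(\Ex|F|-8\sqrt{C|E|}\right).\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\lambda=\gamma/1000$, $\eps_0=\lambda^2$ and $p=\lambda/(2Rd)$. Then $p|E|=\lambda Rq$ lies between $\lambda n/6$ and $\lambda n/3$.

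Suppose that a $C$-bit protocol finds an $(\alpha,\eps_0)$-stable matching in the ladder markets. Extend it as follows. The two sides spend $O(n)$ bits announcing the costs of their partners, which makes the exposed edges public. They then sample $s=\lceil4/(\gamma p)\rceil=O(n)$ edges independently and uniformly, and reveal the bits of these edges. Let $\mathcal G$ be the event that at least $\gamma|E|$ edges are exposed and no sampled edge is both exposed and mutual. The output $F$ is the set of exposed edges if $\mathcal G$ holds, and is empty otherwise. The extended protocol uses $C'=C+O(n)$ bits.

We claim that $\Pr[\mathcal G]\ge1/2$. Let $N$ be the number of exposed mutual edges. Let $N'$ be the number of mutual edges that share an endpoint with another mutual edge. Degrees in $H$ are at most $2Rd$, so $\Ex N'\le2\lambda p|E|$. When the original protocol succeeds, $N\le\eps_0n+N'$, because there are at most $\eps_0n$ disjoint $\alpha$-blocking pairs. The probability that it succeeds and an exposed mutual edge is sampled is therefore at most
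\[\frac{s}{|E|}\bigl(\eps_0n+2\lambda p|E|\bigr)\le\frac8\gamma\left(\frac{6\eps_0}{\lambda}+2\lambda\right)=0.064 .\]
By Markov's inequality, more than $\gamma n$ edges are mutual with probability at most $0.001$. Lemma \ref{lem:ladder} now gives $\Pr[\mathcal G]\ge2/3-0.065>1/2$.

It follows that $\Ex|F|\ge\gamma|E|/2$. On the other hand, the expected number of mutual edges in $F$ is at most
\[\Ex\bigl[N(1-N/|E|)^s\bigr]\le|E|/s\le\gamma p|E|/4 .\]
Lemma \ref{lem:info} gives $C'\ge\gamma^2|E|/1024$. Hence $C=\Omega(nd)$ once $d$ exceeds a suitable constant. Take
\[d=\left\lfloor\min\{g/(4Rn),\ (n/12R^2)^{1/k}\}\right\rfloor .\]
For large $n$, this proves the theorem unless $g=O(n)$.

For $g=O(n)$, it suffices to prove an $\Omega(n)$ bound in genus $0$. Take a uniformly random perfect matching. Join its couples by edges of length $1$, and join all women to a center by edges of length $3$. Let this tree generate both sides. Every hidden couple that is missing from the output is $\alpha$-blocking, so a correct output contains at least half of them. One output is thus correct for at most $2^nn^{n/2}$ of the $n!$ inputs, and $\Omega(n\log n)$ bits are needed.
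\end{proof}

\section{Commentary and Open Problems}\label{sec:end}

Our results support the proposal of \cite{Dur} that geometry governs communication. For tolerances strictly between $1$ and $2$, each unit of genus costs about one bit, until the market is as hard as an arbitrary one. At tolerance $2$, with few agents exempted, genus stops mattering beyond $n^{3/2}$. Table \ref{tab:ours} summarizes the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|c||c|c|}
\hline
Tolerance & No exemptions & Small constant fraction exempted\\
\hline\hline
$1<\alpha<2$ & $\Tt(\min\{n+g,n^2\})$ & $\Tt(\min\{n+g,n^2\})$\\ \hline
$2\le\alpha<(1+\sqrt{17})/2$ & $\Tt(n+g)$ if $g\le n^{3/2}$ & $\Tt(\min\{n+g,n^{3/2}\})$\\ \hline
$\alpha\ge3$ & $\Ot(\min\{n+g,n^{3/2}\})$ & $\Ot(\min\{n+g,n^{3/2}\})$\\ \hline
\end{tabular}
\caption{Bits needed for fixed tolerance $\alpha$ in polarized markets of genus at most $g$.}\label{tab:ours}
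\end{table}

Polarity is what makes the threshold finite. Raising all costs of the ladder market to an integer power $t$ turns $\alpha$-stability into $\alpha^t$-stability. Without polarity, every fixed tolerance therefore needs $\Omega(n^2)$ bits, even with a small constant fraction exempted.

The number $2$ has the same origin in both bounds. Measure an agent's costs in units of $r_v$. Uncertain costs are then at least $1$, and a match can be at most $2$ worse than hoped. The ladder \eqref{eq:ladder} with $k=1$ can carry this disappointment up to nearly $2/(\alpha-1)$. That exceeds $\alpha$ exactly when $\alpha<2$. At $\alpha=2$, all relevant uncertainty fits into the two classes $[1,2]$ and $(2,4]$.

Several questions remain. We do not know whether exemptions are necessary for subquadratic communication when $2\le\alpha<3$. Our protocol relies on many men being active at once, and the last few may start long chains of displacements. We also do not know the optimal exponent for $\alpha\ge(1+\sqrt{17})/2$, or the complexity of exact stability when the generating graphs are planar but arbitrarily large. Finally, the protocol of Theorem \ref{thm:genus} searches an exponentially large family. A polynomial-time version would make the genus bound more useful to market designers.

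\begin{thebibliography}{99}\small
\bibitem{ACIM} D. Aingworth, C. Chekuri, P. Indyk, and R. Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). \emph{SIAM J. Comput.}, 1999.
\bibitem{ADN} E. Anshelevich, S. Das, and Y. Naamad. Anarchy, stability, and utopia: creating better matchings. \emph{Auton. Agents Multi-Agent Syst.}, 2013.
\bibitem{Arkin} E. Arkin, S. W. Bae, A. Efrat, K. Okamoto, J. Mitchell, and V. Polishchuk. Geometric stable roommates. \emph{Inf. Process. Lett.}, 2009.
\bibitem{ABKS} I. Ashlagi, M. Braverman, Y. Kanoria, and P. Shi. Clearing matching markets efficiently: informative signals and match recommendations. \emph{Management Science}, 2020.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{BHKY} J. Battle, F. Harary, Y. Kodama, and J. W. T. Youngs. Additivity of the genus of a graph. \emph{Bull. Amer. Math. Soc.}, 1962.
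\bibitem{CCo} H.-C. Chang and J. Conroy. Distance approximating minors for planar and minor-free graphs. \emph{FOCS}, 2025.
\bibitem{CCh} Y.-J. Chang and K. Chatterjee. A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102, 2026.
\bibitem{CL} J.-H. Chou and C.-J. Lu. Communication requirements for stable marriages. \emph{CIAC}, 2010.
\bibitem{DGS} G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. \emph{J. Political Economy}, 1986.
\bibitem{DNO} S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. \emph{STOC}, 2014.
\bibitem{Dur} N. Durvasula. Utility-based communication requirements for stable matching in large markets. arXiv:2212.04024, 2022.
\bibitem{EEST} M. Elkin, Y. Emek, D. Spielman, and S.-H. Teng. Lower-stretch spanning trees. \emph{SIAM J. Comput.}, 2008.
\bibitem{ELW} Y. Emek, T. Langner, and R. Wattenhofer. The price of matching with metric preferences. \emph{ESA}, 2015.
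\bibitem{Epp} D. Eppstein. Dynamic generators of topologically embedded graphs. \emph{SODA}, 2003.
\bibitem{GS} D. Gale and L. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 1962.
\bibitem{GNOR} Y. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum. A stable marriage requires communication. \emph{Games Econ. Behav.}, 2019.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{KKS} K. Kawarabayashi, P. Klein, and C. Sommer. Linear-space approximate distance oracles for planar, bounded-genus, and minor-free graphs. \emph{ICALP}, 2011.
\bibitem{KNZ} R. Krauthgamer, H. Nguyen, and T. Zondiner. Preserving terminal distances using minors. \emph{SIAM J. Discrete Math.}, 2014.
\bibitem{KMPS} M. K\"unnemann, D. Moeller, R. Paturi, and S. Schneider. Subquadratic algorithms for succinct stable matching. \emph{Algorithmica}, 2019.
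\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem{NH} C. Ng and D. Hirschberg. Lower bounds for the stable marriage problem and its variants. \emph{SIAM J. Comput.}, 1990.
\bibitem{OR} R. Ostrovsky and W. Rosenbaum. Fast distributed almost stable matchings. \emph{PODC}, 2015.
\bibitem{Segal} I. Segal. The communication requirements of social choice rules and supporting budget sets. \emph{J. Econ. Theory}, 2007.
\bibitem{Sid} A. Sidiropoulos. Optimal stochastic planarization. \emph{FOCS}, 2010.
\bibitem{Thorup} M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. \emph{J. ACM}, 2004.
\bibitem{TZ} M. Thorup and U. Zwick. Approximate distance oracles. \emph{J. ACM}, 2005.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:info}}\label{app:info}

The inequality can be averaged over the coins, so assume that the protocol is deterministic, with transcript $\Pi$. Let $Z_e$ record which case was used to draw edge $e$: mutual, $a_e$ set to $0$, or $b_e$ set to $0$. Put $I_e=I(a_e,b_e;\Pi\mid Z)$, in bits. The pairs $(a_e,b_e)$ are independent given $Z$, so
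\[\sum_eI_e\le I(a,b;\Pi\mid Z)\le C.\]

Define the Hellinger distance by $h(P,Q)^2=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. It is a metric, and we use two standard facts about it (see \cite{BJKS}). First, total variation distance is at most $\sqrt2\,h$. Second, if a uniform bit decides whether a sample is drawn from $P$ or from $Q$, then the mutual information between the bit and the sample is at least $h(P,Q)^2$.

Fix $e$ and condition on $Z_{-e}=(Z_f)_{f\ne e}$. Let $P_{xy}$ be the law of $\Pi$ when $(a_e,b_e)=(x,y)$. Under this conditioning the two sides' remaining inputs are independent. The inputs that produce a given transcript form a rectangle, so $P_{xy}(\tau)=f_x(\tau)g_y(\tau)$ for some nonnegative functions $f_x,g_y$. Hence $h(P_{00},P_{11})=h(P_{10},P_{01})$.

Write $u=h(P_{00},P_{10})$ and $v=h(P_{00},P_{01})$. The triangle inequality gives $h(P_{11},P_{00})\le u+v$, and then $h(P_{11},P_{xy})\le2(u+v)$ for all $x,y$. So the total variation distance from $P_{11}$ to any mixture of the $P_{xy}$ is at most $4\sqrt{u^2+v^2}$. By the second fact,
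\[I_e\ge\frac{1-p}{2}\,\Ex[u^2+v^2]\ge\frac14\,\Ex[u^2+v^2],\]
where the expectation is over $Z_{-e}$. Since $Z_{-e}$ is independent of the draw for $e$, Jensen's inequality gives
\[\Pr[e\in F\mid e\text{ is mutual}]\ge\Pr[e\in F]-8\sqrt{I_e}.\]
Multiply by $p$ and sum over $e$. By the Cauchy--Schwarz inequality, $\sum_e\sqrt{I_e}\le\sqrt{C|E|}$, which proves the lemma. \qed

\end{document}
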